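\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Clause Capacity of Probabilistic Concept Learning:\\ A Cube-Root Law for Ordered Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Concept Learning (PCL) is a Tsetlin Machine variant whose clauses read the same samples, never interact, and differ only in an inclusion probability. These probabilities are meant to make the clauses learn different patterns, but the existing theory covers a single clause. This paper asks how many patterns they can support. With independent samples, any reliably obtained list of clauses collapses to one conjunction. A suitable order of correctly labelled samples changes this: it teaches PCL any DNF formula that is true on fewer than half of the inputs, with one clause per term. For $s$ terms of at least logarithmic width over $n$ features, $O(s^3\log(ns))$ states per automaton and $O(s^4\log(ns))$ samples suffice. Our main result is a matching lower bound. For an explicit formula with $n=s$, the optimal costs are $\Theta(s^3\log s)$ states and $\Theta(s^4\log s)$ samples, even if $e^{\sqrt s}$ clauses are allowed. The bound on states assumes that the sequence is not extremely long or that the probabilities are not extremely close to $0$ or $1$.
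\end{abstract}

\section{Introduction}

The Tsetlin Machine (TM)~\cite{granmo} learns Boolean concepts with teams of Tsetlin automata (TAs)~\cite{tsetlin}, each of which decides whether one literal belongs to one clause. Its convergence has been studied for one bit~\cite{zhang1}, for two bits~\cite{jiaoand,jiaoxor} and recently for $k$ bits~\cite{zhangk}. Belaid et al.~\cite{belaid} proposed Probabilistic Concept Learning (PCL), in which a TA sees only its own literal and the label. They showed that, for a target conjunction and uniform samples, every TA drifts to the correct action when the inclusion probability lies in $(0.5,1)$.

PCL outputs a formula in disjunctive normal form (DNF), and it gives each clause its own inclusion probability so that the clauses become different. As far as we know, this mechanism has not been analyzed. The TM results do not apply to it, because they use feedback that depends on the clause values. We therefore ask: \emph{how many different terms can one stream of samples write into clauses that differ only in their inclusion probabilities?}

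With independent samples the answer is essentially one (Proposition~\ref{prop:iid}). With a sample order chosen in advance, the unmodified algorithm can be taught a large class of DNF formulas (Theorems~\ref{th:anti} and~\ref{th:poly}). The number of terms is then limited by the $2N$ states of a TA. Our construction uses $s$ swings of about $N$ samples each. These accumulate noise of order $\sqrt{sN}$, while neighboring clauses are only about $N/s$ states apart, so it needs $N\gtrsim s^3$. Theorems~\ref{th:descent} and~\ref{th:code} show that, for well-separated terms, no other sequence or choice of probabilities does better, outside an extreme range of parameters. Corollary~\ref{cor:law} states the resulting law, which is tight including its logarithmic factor.

Several ideas come from earlier work. Choosing examples for a fixed learner is machine teaching~\cite{goldman,zhu}, and Shumailov et al.~\cite{shumailov} showed that reordering data can steer stochastic gradient descent. Addressing many systems with one input, through differences in their gains, is ensemble control~\cite{li}. Swings of decreasing amplitude are the classical way to write into a Preisach hysteresis model~\cite{brokate}, and Theorem~\ref{th:anti} imitates the alternating bias used in magnetic recording. The known square-root law for such memories (see~\cite{paulsen}) is in terms of the number of noiseless elements, whereas our limit comes from the noise inside each element. We also use reflection--absorption duality~\cite{siegmund} and Sakhanenko's strong approximation~\cite{sakhanenko}.

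\section{Tsetlin Automata and PCL}

\paragraph{Structure:} An input $x\in\{0,1\}^n$ defines $2n$ literals. A \emph{term} $D$ is a conjunction of literals without a complementary pair, and $|D|$ is its number of literals. PCL has clauses $C_1,\dots,C_K$. Each clause has one TA per literal, with states $1,\dots,2N$. The action is \emph{Include} in states above $N$ and \emph{Exclude} otherwise. Initial states are independent and uniform. Our lower bounds hold for any other initial distribution common to all TAs, and our upper bounds hold for arbitrary initial states.

\paragraph{Classification:} A clause is the conjunction of its included literals, and the output is $C_1\vee\dots\vee C_K$.

\paragraph{Learning:} Clause $C_j$ has an inclusion probability $p_j$, and we call $v_j=2p_j-1$ its \emph{speed}. On each sample, every TA takes a step $\pm1$ using its own independent coin, and its state is clipped to $\{1,\dots,2N\}$. Table~\ref{tab:steps} restates the feedback tables of~\cite{belaid} in this form. A \emph{sample of $f$} is a pair $(x,f(x))$. Training sequences are chosen without observing the TAs.

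\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Sample & Literal & Letter & $P(\text{step}=+1)$ & Mean step\\
\hline
positive & satisfied & $+$ & $p$ & $v$\\
positive & violated & $\downarrow$ & $0$ & $-1$\\
negative & satisfied & $-$ & $1-p$ & $-v$\\
negative & violated & $+$ & $p$ & $v$\\
\hline
\end{tabular}
\caption{Steps of a TA in a clause with speed $v=2p-1$.}
\label{tab:steps}
\end{table}

Throughout, we read a training sequence of length $T$ \emph{backward}. For a given TA, let $R_k$ be the sum of its last $k$ steps, without clipping. Its \emph{decision time} is the first $k$ with $|R_k|=N$, or $T$ if there is none. The next lemma is a pathwise form of the duality in~\cite{siegmund}.

\begin{lemma}\label{lem:back}
If $R$ reaches $\{-N,N\}$, the final action is Include if and only if $R$ reaches $N$ first. Otherwise, it is Include if and only if $a_0+R_T\ge N+1$, where $a_0$ is the initial state.
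\end{lemma}
\begin{proof}
For $2\le b\le 2N$, an integer is at least $b$ after clipping if and only if it is at least $b$ before clipping. Suppose that $|R_j|<N$ for all $j<k$. By induction on $k$, the final state is at least $N+1$ if and only if the state before the last $k$ steps is at least $N+1-R_k$. This always holds if $R_k=N$ and never holds if $R_k=-N$. If neither value occurs, take $k=T$.
\end{proof}

We first record what happens when the order is left to chance.

\begin{prop}\label{prop:iid}
Let all $p_j\in(0.5,1)$, and draw any fixed number of labelled samples independently from any one distribution. If PCL outputs a particular list of clauses with probability above $1/2$, then their disjunction is equivalent to a clause with the smallest $p_j$.
\end{prop}
\begin{proof}
Fix a literal $l$. At speed $v$, its steps are i.i.d.\ with mean $v\alpha-\beta$, where $\alpha$ and $\beta\ge0$ do not depend on $v$. With mean zero the state stays uniform, and the final state is nondecreasing in each step. So the probability of Include is at most $1/2$ if the mean is nonpositive, and at least $1/2$ if it is nonnegative.

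Suppose that $l$ belongs to $C_i$ in the list and that $v_j\ge v_i$. Then $v_i\alpha>\beta\ge0$, so $v_j\alpha>\beta$. Hence $C_j$ excludes $l$ with probability at most $1/2$, and $l$ belongs to $C_j$ in the list. Thus $C_j$ implies $C_i$.
\end{proof}

\section{Teaching PCL: Ordered Samples for DNF Concepts}

By Lemma~\ref{lem:back}, a fast clause can be decided by a short final part of the sequence, while a slower clause still depends on earlier samples. We use this to write the clauses one at a time. From now on, $c$ denotes a sufficiently large absolute constant that may change between statements, and $0<\delta<1/2$.

\subsection{Schedules}

\begin{defi}[Schedule]
A schedule is a finite list of phases in backward time, each with a real duration and a distribution on samples of $f$. The \emph{mean path} $m$ of a TA is the continuous function with $m(0)=0$ whose slope in each phase is the mean step of that TA. The schedule \emph{forces Include with margin} $\mu>0$ if, for some $\tau$, we have $m(\tau)\ge1+\mu$ and $m\ge-1+\mu$ on $[0,\tau]$. It forces Exclude with margin $\mu$ if the same holds for $-m$.
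\end{defi}

\begin{lemma}\label{lem:schedule}
Suppose that a schedule of total duration $\Lambda$ forces an action with margin $\mu$ for every TA of $s$ clauses, and that $N\ge16\Lambda\mu^{-2}\ln(4ns/\delta)$. Then there is a sequence of $T=\lceil\Lambda N\rceil$ samples of $f$ that produces all these actions with probability at least $1-\delta$, from any initial states.
\end{lemma}
\begin{proof}
Mean paths are $1$-Lipschitz, so $\Lambda\ge1$. Also $\mu\le1$, and hence $\mu N\ge2$. Extend the last phase slightly if needed. Independently for each $k\le T$, choose a uniform time in $[(k-1)/N,k/N]$, and draw the $k$th sample from the end using the phase at that time. Every TA then has independent steps and $\mathbb E R_k=Nm(k/N)$. Hoeffding's maximal inequality~\cite{hoeffding} gives
\[
P\Big(\max_{k\le T}|R_k-\mathbb E R_k|\ge\tfrac{\mu N}{2}\Big)\le2e^{-\mu^2N^2/(8T)}\le\frac{\delta}{2ns}.
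\]
So, with probability at least $1-\delta$, no TA has such a deviation. If Include is forced, $R$ then reaches $N$ by time $\lfloor\tau N\rfloor$ and does not reach $-N$ up to that time. The case of Exclude is symmetric. By averaging, some fixed sequence achieves this with probability at least $1-\delta$, and Lemma~\ref{lem:back} applies.
\end{proof}

\subsection{Teaching with two opposite negative samples}

\begin{theorem}\label{th:anti}
Let $f=D_1\vee\dots\vee D_s$ be false on some input $z$ and on its complement $\bar z$. This holds, in particular, if $f$ is true on fewer than half of the inputs. Let $1>p_1>\dots>p_s>0.5$. For all sufficiently large $N$, some sequence of samples of $f$ gives $C_j=D_j$ for all $j$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $\rho=\min\{v_s,(1-v_1)/2\}$. Choose positive durations with $\rho\beta_j>\beta_1+\dots+\beta_{j-1}$. Scale them so that their sum is less than $1$ and less than every $1-v_j/v_{j-1}$. The schedule has stages $j=1,\dots,s$. Stage $j$ first presents uniform satisfying inputs of $D_j$ for duration $\beta_j$. It then presents $z,\bar z,z$ for durations $1/v_j,2/v_j,1/v_j$. These three phases move a mean path of speed $v$ a distance $v/v_j$ to each side and return it to its starting value.

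Consider a literal $l$ in $C_j$. Before stage $j$, its mean path stays strictly inside $(-1,1)$. In the first phase of stage $j$, its slope is $v_j$ if $l\in D_j$, is $-1$ if $\neg l\in D_j$, and is $(v_j-1)/2$ otherwise. Each slope has absolute value at least $\rho$. So the value $b$ after this phase satisfies $0<|b|<1$, and $b>0$ exactly when $l\in D_j$. During the next three phases, the range of the path is exactly $[b-1,b+1]$. This forces the desired action with a positive margin, and Lemma~\ref{lem:schedule} applies.
\end{proof}

\subsection{Teaching with polynomial memory}

The margin above is exponentially small in $s$. A richer supply of negative samples avoids this. In this subsection we identify inputs with vectors in $\{-1,1\}^n$, where $1$ means true.

\begin{defi}[Steerable concept]
For $0<\kappa\le1/2$, a concept is $\kappa$-steerable if it has a positive input and the convex hull of its negative inputs contains $[-\kappa,\kappa]^n$.
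\end{defi}

\begin{lemma}\label{lem:steer}
Let $f=D_1\vee\dots\vee D_s$. If $f$ is true on fewer than a quarter of the inputs, it is $\kappa$-steerable with $\kappa=1/(160w)$, where $w=\lceil\log_2(20s)\rceil$. If $\sum_j(3/4)^{|D_j|}<1/4$, it is $1/80$-steerable.
\end{lemma}
\begin{proof}
The second hypothesis implies the first. By separation, it suffices to find, for each $q$ with $\|q\|_1=1$, a negative input $z$ with $q\cdot z\ge\kappa$. After flipping features, assume that $q\ge0$. If some $q_i\ge\kappa$, note that at least a quarter of the inputs have $z_i=1$ and $\sum_{k\ne i}q_kz_k\ge0$. One of them is negative, as required.

Otherwise, put $\varepsilon=40\kappa$. Draw $x$ uniformly, put each feature in a set $S$ independently with probability $\varepsilon$, and obtain $z$ from $x$ by setting the features in $S$ to $1$. The sum $\sum_{i\in S}q_i$ has mean $\varepsilon$ and variance at most $\varepsilon\kappa$, so it is at least $\varepsilon/2$ with probability at least $0.9$. Given $S$, the rest of $q\cdot z$ is symmetric. Hence $P(q\cdot z\ge\kappa)\ge0.45$, and it remains to show that $P(f(z)=1)<0.45$.

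A term $D$ holds at $z$ with probability at most $((1+\varepsilon)/2)^{|D|}$. For $\varepsilon=1/2$, this proves the second claim. For the first, $\varepsilon=1/(4w)$, and terms with more than $w$ literals contribute at most $(1+\varepsilon)^w/20$ in total. Given $z$, the features of $x$ are independent, and each agrees with $z$ with probability at least $1/(1+\varepsilon)$. So $z$ satisfies a term with at most $w$ literals with probability at most $(1+\varepsilon)^wP(f(x)=1)$. Altogether, $P(f(z)=1)\le0.3\,e^{1/4}<0.45$.
\end{proof}

In the next theorem, the terms being taught need not be related to the concept that labels the samples.

\begin{theorem}\label{th:poly}
Let $f$ be $\kappa$-steerable and let $D_1,\dots,D_s$ be any terms. Let $p_1>\dots>p_s$ lie in $[0.6,0.9]$ with gaps at least $\Delta\in(0,1]$, and suppose that
\[
N\ge c\,\frac{s}{\kappa\Delta^2}\ln\frac{4ns}{\delta}.
\]
Then some sequence of $T\le26sN/\kappa$ samples of $f$ gives $C_j=D_j$ for all $j$ with probability at least $1-\delta$, from any initial states. If $f$ has at least $4\ln(T^2/\delta)$ irrelevant features, some ordering of its truth table achieves the same with probability at least $1-2\delta$.
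\end{theorem}
\begin{proof}
Put $r_j=1/v_j\in[1.25,5]$, so that $r_{j+1}-r_j\ge2\Delta$. We divide the mean paths of $C_j$ by $v_j$, which places their barriers at $\pm r_j$.

The first phase has duration $\beta=\Delta/10$. It presents a fixed positive input, with its irrelevant features redrawn uniformly. Fix $i$ and $j$, and let $\alpha,\alpha'$ be the resulting values of the scaled paths of $x_i$ and $\neg x_i$ in $C_j$. They are $\beta$ and $-\beta r_j$ in some order, or both equal $\beta(1-r_j)/2$. In either case,
\begin{equation}\label{eq:offset}
|\alpha|,|\alpha'|\le\Delta/2,\qquad \alpha+\alpha'=-\beta(r_j-1)\le-\Delta/40.
\end{equation}

All later phases use negative samples. During them, the two scaled paths are $y_i+\alpha$ and $-y_i+\alpha'$, where $y\in\mathbb R^n$ starts at $0$ and is common to all clauses. The velocity of $y$ is minus the mean input of the phase. By steerability, a phase of duration $12/\kappa$ can move $y$ linearly between any two points of $[-6,6]^n$.

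Stage $j=1,\dots,s$ consists of two such moves, which will keep $|y_i|\le r_j+\Delta$. Before stage $j$ we therefore have $|y_i|\le r_j-\Delta$, and all scaled paths of $C_j$ have absolute value at most $r_j-\Delta/2$. We specify the moves for each feature.

\paragraph{Case 1: $x_i\in D_j$.} Move $y_i$ to $r_j+\Delta$ and keep it there. The path of $x_i$ rises to at least $r_j+\Delta/2$, and that of $\neg x_i$ falls to at most $-r_j-\Delta/2$.

\paragraph{Case 2: $\neg x_i\in D_j$.} Move $y_i$ to $-r_j-\Delta$ and keep it there. This is symmetric to Case~1.

\paragraph{Case 3: neither literal is in $D_j$.} First raise $y_i$ to $r_j+(\alpha'-\alpha)/2$. By~\eqref{eq:offset}, the path of $\neg x_i$ falls to at most $-r_j-\Delta/80$, while that of $x_i$ stays at most $r_j-\Delta/80$. Then lower $y_i$ to $-r_j-\Delta$. The path of $x_i$ falls to at most $-r_j-\Delta/2$.

\medskip
Thus, \textbf{every TA is forced to its desired action with margin $\Delta/400$}. The total duration is at most $25s/\kappa$, so Lemma~\ref{lem:schedule} gives the first claim.

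For the second claim, redraw the irrelevant features in each negative phase independently, keeping their means, which lie in $[-1/2,1/2]$. This changes neither labels nor mean paths. With $d$ irrelevant features, two inputs drawn in Lemma~\ref{lem:schedule} coincide with probability at most $(3/4)^d\le\delta/T^2$. Hence some sequence without repetitions succeeds with probability at least $1-2\delta$, from any initial states. Present the remaining rows of the truth table before it.
\end{proof}

With equally spaced $p_j$, every $s$-term DNF that is true on fewer than a quarter of the inputs can thus be taught with $N=O(s^3\log(2s)\log(ns/\delta))$. The factor $\log(2s)$ disappears when every term has more than $\log_{4/3}(4s)$ literals.

\section{PCL Capacity proof}

We now prove that the cubic dependence is necessary. For one literal, a training sequence is a word of length $T\ge1$ in the letters of Table~\ref{tab:steps}, again read backward. We call $+$ and $-$ the \emph{noisy} letters. Let $F(v)$ be the probability that a TA of speed $v$ ends in Include.

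\begin{defi}[Descents]
A word has $m$ descents with error $\delta$ if there are speeds
\[
0\le v_1<v_1'\le v_2<v_2'\le\dots\le v_m<v_m'\le1
\]
such that $F(v_i)\ge1-\delta$ and $F(v_i')\le\delta$ for every $i$.
\end{defi}

The following is Sakhanenko's theorem for bounded variables. It is Theorem~1 of~\cite{zaitsev} with $\tau=4$.

\begin{lemma}[\cite{sakhanenko}]\label{lem:sakh}
There is an absolute constant $a>0$ with the following property. Independent centered variables $\xi_1,\dots,\xi_t$ with $|\xi_i|\le2$ can be coupled with independent centered Gaussians $\eta_1,\dots,\eta_t$ of the same variances so that
\[
\mathbb E\exp\Big(a\max_{k\le t}\Big|\sum_{i\le k}(\xi_i-\eta_i)\Big|\Big)\le1+\tfrac14\Big(\sum_{i\le t}\mathbb E\xi_i^2\Big)^{1/2}.
\]
\end{lemma}

We also use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
Q(E)\le P(E)^{1/2}\big(\mathbb E_P(dQ/dP)^2\big)^{1/2}.
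\end{equation}

\begin{theorem}\label{th:descent}
There is an absolute constant $\delta_0>0$ such that, if a word of length $T$ has $m$ descents with error $\delta\le\delta_0$, then
\[
m\le c\min\Big\{\Big(\frac{N}{\ln(1/\delta)}\Big)^{1/3},\Big(\frac{T}{\ln(1/\delta)}\Big)^{1/4}\Big\}+c\ln^2(eT).
\]
\end{theorem}

The proof drives all the walks with one Gaussian path and gives the faster walk of each descent a small upward push. The push is too weak to change a reliable outcome, but it eventually lifts the faster walk above the slower one. So the faster walk must reach $-N$ early. On the other hand, different descents need disjoint crossings from $-N$ to $N$, which takes time.

\begin{proof}
Write $H=\ln(1/\delta)\ge1$, $\lambda=\ln(eT)$ and $L=c_0(\lambda+H)$, where $c_0=\max\{4,1/a\}$. Among the first $k$ letters, let $t(k)$ count the noisy letters, let $B_k$ count the letters $\downarrow$, and let $A_k$ be the number of letters $+$ minus the number of letters $-$. At speed $v$, we have $\mathbb E R_k=vA_k-B_k$.

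\paragraph{Step 1: Bands of speeds.} For $0<v<1$, put
\[
\sigma=\sqrt{1-v^2},\qquad r=1/v,\qquad \gamma=\sigma/v.
\]
Then $r=\sqrt{1+\gamma^2}$, $\sigma=\gamma/r$, $dr/d\gamma=\sigma$ and $dv/d\gamma=-\sigma v^2$. For an integer $b$, \emph{band} $b$ is the set of speeds with $2^b\le\gamma\le2^{b+1}$. Fix a band, and let $v_0,\sigma_0,r_0$ be the values at $\gamma_0=2^b$. In this band,
\[
v\le v_0,\qquad r\le2r_0,\qquad\sigma_0\le\sigma\le2\sigma_0.
\]
Also, $\sigma_0^2v_0=\gamma_0^2(1+\gamma_0^2)^{-3/2}\le2^{-|b|}$.

Suppose that the band contains at least $2M$ descents, for an integer $M\ge4800c_0\lambda$. In particular,
\begin{equation}\label{eq:small}
75L/M\le H/32,\qquad432\lambda^2/M^2\le H/32.
\end{equation}
Steps 2 to 5 will prove that
\begin{equation}\label{eq:band}
M^3H\le768\cdot2^{-|b|}N\qquad\text{and}\qquad MN\le2T.
\end{equation}
The descents have disjoint interiors, so at least $M$ of them satisfy $\gamma_i-\gamma_i'\le\gamma_0/M$. Keep $M$ of these, numbered by increasing speed. For each, $v_i'-v_i\le2\sigma_0v_0^2\gamma_0/M\le2\sigma_0^2/M$. Put
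\[
t_1=\lceil ML/\sigma_0^2\rceil,\qquad u=\min\{N/v_0,\;N^2/L\}.
\]

\paragraph{Step 2: Typical runs.} For each speed, Lemma~\ref{lem:sakh} couples the centered noisy steps with variables $\sigma g_1,\sigma g_2,\dots$, where $g\in\mathbb R^T$ is standard Gaussian. Write $G_t=g_1+\dots+g_t$. A \emph{run} consists of $R$, $g$ and an independent initial state $a_0$. A run at speed $v_i$ (resp.\ $v_i'$) is \emph{typical} if:
\begin{enumerate}
\item[(T1)] $|R_k-vA_k+B_k-\sigma G_{t(k)}|\le L$ for all $k$;
\item[(T2)] its final action is Include (resp.\ Exclude);
\item[(T3)] its decision time $k$ satisfies $t(k)>t_1$;
\item[(T4)] $R$ never rises by $2N$ or more over a stretch with at most $u$ noisy letters.
\end{enumerate}
By Markov's inequality, (T1) fails with probability at most $eTe^{-aL}\le\delta$. By assumption, (T2) fails with probability at most $\delta$. A stretch as in (T4) has mean rise at most $v_0u\le N$. By Hoeffding's inequality and a union bound, (T4) fails with probability at most $T^2e^{-N^2/(2u)}\le T^2e^{-L/2}\le\delta$.

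For (T3), let $E$ be the event that the action is Include and the decision time satisfies $t(k)\le t_1$. It depends only on $a_0$ and the first $t_1$ noisy steps, and it has probability at most $\delta$ at speed $v_i'$. For one noisy step, the likelihood ratio of speed $v_i$ to speed $v_i'$ has second moment
\[
1+\frac{(v_i'-v_i)^2}{1-v_i'^2}\le1+\frac{4\sigma_0^2}{M^2}.
\]
Since $t_1\le2ML/\sigma_0^2$, inequality~\eqref{eq:cs} bounds the probability of $E$ at speed $v_i$ by $\delta^{1/2}e^{4L/M}\le\delta^{1/4}$. The same argument applies with the speeds and actions exchanged. Thus, \textbf{a run is atypical with probability at most $4\delta^{1/4}$}.

\paragraph{Step 3: Coupling with a push.} Let $t_0\in(0,\infty]$ be any value with
\begin{equation}\label{eq:t0}
\frac{12\sigma_0^2N^2}{M^2t_0}\le\frac H{16}.
\end{equation}
Define $h_t=d_t-d_{t-1}$, where
\[
d_t=\frac{5L}{\sigma_0}\min\Big\{\frac t{t_1},1\Big\}+\frac{12\sqrt{\lambda t}}{M}+\frac{2\sigma_0N}{M}\min\Big\{\frac t{t_0},1\Big\}.
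\]
The squared increments of $\min\{t/t_*,1\}$ sum to at most $1/t_*$. Those of $\sqrt t$, for $t\le T$, sum to at most $\lambda$. Hence, by~\eqref{eq:small} and~\eqref{eq:t0},
\[
\|h\|_2^2\le\frac{75L}{M}+\frac{432\lambda^2}{M^2}+\frac{12\sigma_0^2N^2}{M^2t_0}\le\frac H8.
\]

Draw a single initial state $a_0$ and a single Gaussian vector $g$. For each $i$, draw a walk $X^i$ from the conditional law of $R$ at speed $v_i$ given the Gaussian vector $g$. Draw $Y^i$ from the conditional law at speed $v_i'$ given the Gaussian vector $g+h$. Call $i$ \emph{good} if the runs $(X^i,g,a_0)$ and $(Y^i,g+h,a_0)$ are both typical.

Shifting a standard Gaussian vector by $h$ gives a likelihood ratio with second moment $e^{\|h\|_2^2}$. By~\eqref{eq:cs}, the second run is atypical with probability at most $2\delta^{1/8}e^{H/16}=2\delta^{1/16}$. For small $\delta_0$, each $i$ is therefore good with probability at least $0.98$. By Markov's inequality, at least $M/2$ indices are good with probability at least $0.96$. Moreover, $|G_t|\le4\sqrt{\lambda t}$ for all $t\le T$, except with probability $2Te^{-8\lambda}<0.01$. Fix an outcome with both properties. The rest of the argument is deterministic.

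\paragraph{Step 4: Comparing the walks.} Let $i$ be good, let $t=t(k)\ge t_1$, and suppose that $Y^i_k\le\theta\le X^i_k$ for some $\theta\in[-N,N]$. We claim that
\begin{equation}\label{eq:compare}
\theta<0,\qquad t<t_0,\qquad X^j_k<\theta\ \text{ for every good }j>i.
\end{equation}
Define $\Phi(\gamma)=A_k-\sqrt{1+\gamma^2}\,(B_k+\theta)+\gamma G_t$. Dividing (T1) by the speed gives, for every good $j$,
\begin{equation}\label{eq:phi}
|r_j(X^j_k-\theta)-\Phi(\gamma_j)|\le2r_0L,\qquad
|r_j'(Y^j_k-\theta)-\Phi(\gamma_j')-\gamma_j'd_t|\le2r_0L.
\end{equation}
Let $\omega=2\sigma_0N$ if $t\ge t_0$, and $\omega=0$ otherwise. Since $\gamma_0/\sigma_0=r_0$, we have $\gamma_0d_t\ge5r_0L+\gamma_0(3|G_t|+\omega)/M$. Hence~\eqref{eq:phi} yields
\[
\Phi(\gamma_i)\ge-2r_0L,\qquad\Phi(\gamma_i')\le-3r_0L-\frac{\gamma_0}{M}(3|G_t|+\omega).
\]
As $0<\gamma_i-\gamma_i'\le\gamma_0/M$, the derivative $\Phi'=G_t-\sigma(B_k+\theta)$ exceeds $3|G_t|+\omega$ somewhere in the band. Using $\sigma\le2\sigma_0$, we obtain
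\[
-\sigma_0(B_k+\theta)>|G_t|+\omega/2.
\]
Since $B_k\ge0$, this gives $\theta<0$. The left side is at most $\sigma_0N$, so $\omega=0$ and $t<t_0$. The inequality also shows that $\Phi'>0$ on the whole band. For good $j>i$, we have $\gamma_j\le\gamma_i'$, so $\Phi(\gamma_j)\le-3r_0L$. Then $X^j_k<\theta$ by~\eqref{eq:phi}, which proves~\eqref{eq:compare}.

\paragraph{Step 5: Counting crossings.} For good $i$, let $k_i$ and $k_i'$ be the decision times of $X^i$ and $Y^i$. By (T3), Step~4 is available at these times and at time $T$.

Suppose that $X^i$ reaches a barrier. By (T2), $X^i_{k_i}=N$. Then $Y^i_{k_i}>N$, since otherwise~\eqref{eq:compare} would fail for $\theta=N$. As $Y^i$ gives Exclude, we conclude:
\begin{equation}\label{eq:cross}
\text{if $X^i$ reaches a barrier, then }k_i'<k_i,\quad Y^i_{k_i'}=-N,\quad Y^i_{k_i}>N.
\end{equation}

Next suppose that $Y^i$ reaches no barrier. By~\eqref{eq:cross}, neither does $X^i$. Lemma~\ref{lem:back} gives $Y^i_T<\theta<X^i_T$ for $\theta=N+\frac12-a_0$. By~\eqref{eq:compare}, $X^j_T<\theta$ for every good $j>i$. So there is at most one good index of this kind, and we discard it.

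Every remaining good $i$ has $Y^i_{k_i'}=-N$. By~\eqref{eq:cross}, $X^i$ has reached no barrier by time $k_i'$. Apply~\eqref{eq:compare} with $\theta=-N$. It gives $t(k_i')<t_0$, and $X^j_{k_i'}<-N$ for every good $j>i$. So $X^j$ reaches a barrier before time $k_i'$. By~\eqref{eq:cross},
\[
k_j'<k_j<k_i',
\]
and $Y^j$ rises by more than $2N$ between $k_j'$ and $k_j$. Only noisy letters give upward steps, so this and (T4) imply $t(k_i')-t(k_j')\ge\max\{2N,u\}$. At least $M/2-1$ indices remain, and $M/2-2\ge M/4$. For the smallest remaining $i$, it follows that
\begin{equation}\label{eq:time}
\frac M4\max\{2N,u\}\le t(k_i')<t_0.
\end{equation}

Taking $t_0=\infty$ gives $MN\le2T$. The value $t_0=Mu/4$ contradicts~\eqref{eq:time}, so it must violate~\eqref{eq:t0}. That is,
\[
M^3H<768\,\sigma_0^2N^2/u=768\,\sigma_0^2\max\{v_0N,L\}.
\]
By~\eqref{eq:small}, $768L\le M^3H$, so the maximum is $v_0N$. Thus, \textbf{both inequalities in~\eqref{eq:band} hold}.

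\paragraph{Step 6: Summing over the bands.} Coupling the coins gives $|F(v)-F(v')|\le T|v-v'|/2$. So no descent lies inside $[0,1/(2T)]$ or inside $[1-1/(2T),1]$. All other speeds satisfy $(2T)^{-1/2}\le\gamma\le2T$ and are covered by $O(\lambda)$ bands. Each band endpoint is interior to at most one descent. By~\eqref{eq:band}, the number of descents inside band $b$ is at most
\[
c\lambda+c\,2^{-|b|/4}\min\{(N/H)^{1/3},(T/H)^{1/4}\}.
\]
Summing over these bands proves the theorem.
\end{proof}

We now pass from one literal to the whole machine. The output only has to be equivalent to the target, so the bound allows redundant and contradictory clauses.

\begin{theorem}\label{th:code}
Let $n$ be sufficiently large, and let $f$ be true on exactly $s$ inputs, with pairwise Hamming distances at least $n/4$. Consider PCL with $K\le e^{\sqrt n}$ clauses and any $p_j\in[0,1]$. If some sequence of $T$ samples makes its output equivalent to $f$ with probability at least $1/2$, then
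\[
s\le c\min\Big\{\Big(\frac N{\ln n}\Big)^{1/3},\Big(\frac T{\ln n}\Big)^{1/4}\Big\}+c\ln^2(eT).
\]
If all $p_j\in[\zeta,1-\zeta]$ with $\zeta>0$, the last term can be replaced by $c\ln^2(\zeta^{-1}N\ln n)$.
\end{theorem}
\begin{proof}
No two positive inputs are adjacent. So a DNF equivalent to $f$ contains, for each positive input $z$, the clause made of exactly the $n$ literals true at $z$. Assign to $z$ a clause of PCL that takes this form with probability at least $1/(2K)$. Let $e_l$ be the probability that its TA for $l$ takes the wrong action for this form. The TAs are independent once the sequence is fixed, so
\[
\prod_l(1-e_l)\ge\frac1{2K},\qquad\text{and hence}\qquad\sum_le_l\le\ln(2K)\le2\sqrt n.
\]
Put $\delta=n^{-1/4}$. At most $2n^{3/4}\le n/16$ literals have $e_l>\delta$.

Keep at least $s/2$ positive inputs whose assigned speeds are all nonnegative or all negative. Changing the sign of the speed amounts to exchanging the letters $+$ and $-$, so we may treat these speeds as nonnegative. Sort the inputs by speed. For consecutive inputs $z,z'$, at least $n/4$ literals are true at $z$ and false at $z'$. At least $n/8$ of them have error at most $\delta$ in both clauses, and each of these has a descent between the two speeds. Averaging over the $2n$ literals, some literal has at least $(s/2-1)/16$ descents. Theorem~\ref{th:descent} gives the first claim.

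For the second claim, consider a block of $W=\lceil cN^2/\zeta\rceil$ letters. If fewer than $W/3$ are noisy, $R$ falls by more than $2N$ over the block. Otherwise its change has variance at least $2\zeta W/3$. By the Berry--Esseen theorem, the change then lies in $(-2N,2N)$ with probability at most $1/2$. So $R$ reaches a barrier within $T'=W\lceil\log_2(1/\delta)\rceil$ letters, except with probability $\delta$. If $T>T'$, truncating the backward word to length $T'$ therefore changes $F$ by at most $\delta$ at the speeds in use. Apply Theorem~\ref{th:descent} with length $\min\{T,T'\}$ and error $2\delta$.
\end{proof}

By averaging, the theorem also covers random sequences of length $T$. Its proof does not require the labels to be correct.

\section{Evaluation on Test Concepts}

This section applies the results to three kinds of targets. The statements are deductions, and no simulations are involved.

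\subsection{Concept 1: XOR and OR}

Two-bit XOR is false on $(0,0)$ and $(1,1)$. By Theorem~\ref{th:anti}, two clauses with any distinct probabilities in $(0.5,1)$ can be taught XOR, with success probability tending to $1$ as $N$ grows.

In contrast, no sequence of samples of $x_1\vee x_2$ teaches this concept to two clauses with probability above $1/2$. Neither $x_1$ nor $x_2$ is true on a negative sample, so for both literals $F$ is nondecreasing in the speed. In a correct output, one clause includes $x_1$ but not $x_2$, and the other includes $x_2$ but not $x_1$. The slower clause must therefore include one of these literals while the faster clause excludes it. For speeds $v\le v'$, this has probability $F(v)(1-F(v'))\le1/4$ for each literal. So Theorem~\ref{th:anti} needs some condition on the negative inputs.

\subsection{Concept 2: A conjunction trained in epochs}

The experiments of~\cite{belaid} run epochs over the full truth table of a conjunction. Take $f=x_1\wedge x_2\wedge x_3$, which is $1/800$-steerable by Lemma~\ref{lem:steer}. Fix $\delta$, let $p_j=0.9-0.3j/s$, and let $s$ and $N\ge cs^3\ln(4ns/\delta)$ be polynomially bounded in $n$. For large $n$, Theorem~\ref{th:poly} gives, for \emph{every} $s$-term DNF, an ordering of this truth table that makes PCL output that DNF. The guarantee holds with probability at least $1-2\delta$ at the end of any given epoch, since it does not depend on the initial states. In this regime, correct sample frequencies alone do not determine what PCL learns.

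\subsection{Concept 3: The Hadamard code}

Let $s=n$ be a large power of two, and let $f$ be true exactly on the $s$ words of the Hadamard code. Their pairwise distances equal $n/2$.

\begin{cor}[Cube-root law]\label{cor:law}
PCL with $s$ clauses can be taught $f$ with probability at least $1-1/s$, using $N=O(s^3\log s)$ and $T=O(s^4\log s)$. Conversely, suppose that PCL with at most $e^{\sqrt s}$ clauses is taught $f$ with probability at least $1/2$. Then $T=\Omega(s^4\log s)$. Moreover, for an absolute constant $\varepsilon>0$, we have $N=\Omega(s^3\log s)$ provided that $T\le e^{\varepsilon\sqrt s}$ or that all $p_j\in[e^{-\varepsilon\sqrt s},1-e^{-\varepsilon\sqrt s}]$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:steer}, $f$ is $1/80$-steerable. Theorem~\ref{th:poly} with $\Delta=0.3/s$ gives the upper bounds.

If $T\le e^{\varepsilon\sqrt s}$ and $\varepsilon$ is small, the last term in Theorem~\ref{th:code} is at most $s/2$, and both lower bounds follow. If $T$ is larger, the bound on $T$ is immediate. Under the condition on the $p_j$, either $N>s^4$ or the alternative last term in Theorem~\ref{th:code} is at most $s/2$. Both cases give the bound on $N$.
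\end{proof}

\section{Conclusion}

Distinct inclusion probabilities can give PCL prescribed, unrelated clauses, but only if the order of the samples exploits them. With a suitable order, automata with $2N$ states hold about $(N/\log N)^{1/3}$ well-separated terms, and Corollary~\ref{cor:law} shows that this is optimal up to a constant factor. The constants in our proofs are large and have not been optimized.

Three questions remain open. The first is whether memory can be saved when the sequence is longer than $e^{\varepsilon\sqrt s}$ and some probabilities are also within $e^{-\varepsilon\sqrt s}$ of $0$ or $1$. The second is how much a teacher gains by observing the states. The third is to characterize the teachable concepts exactly, a class that for two clauses contains XOR but not OR.

\begin{thebibliography}{99}

\bibitem{belaid} M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi. Generalized convergence analysis of Tsetlin machines: A probabilistic approach to concept learning. arXiv:2310.02005, 2023. Conference version in \emph{AAAI}, pages 15524--15531, 2025.

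\bibitem{brokate} M. Brokate and J. Sprekels. \emph{Hysteresis and Phase Transitions}. Springer, 1996.

\bibitem{goldman} S. A. Goldman and M. J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem{granmo} O.-C. Granmo. The Tsetlin machine: A game theoretic bandit driven approach to optimal pattern recognition with propositional logic. arXiv:1804.01508, 2018.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{jiaoand} L. Jiao, X. Zhang, and O.-C. Granmo. On the convergence of Tsetlin machines for the AND and the OR operators. arXiv:2109.09488, 2021.

\bibitem{jiaoxor} L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna. On the convergence of Tsetlin machines for the XOR operator. \emph{IEEE TPAMI}, 45(5):6072--6085, 2023.

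\bibitem{li} J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. \emph{Physical Review A}, 73:030302, 2006.

\bibitem{paulsen} J. D. Paulsen and N. C. Keim. Mechanical memories in solids, from disorder to design. arXiv:2405.08158, 2024.

\bibitem{sakhanenko} A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst. Mat. SO AN SSSR}, 3:4--49, 1984.

\bibitem{shumailov} I. Shumailov et al. Manipulating SGD with data ordering attacks. In \emph{NeurIPS}, 2021. arXiv:2104.09667.

\bibitem{siegmund} D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4(6):914--924, 1976.

\bibitem{tsetlin} M. L. Tsetlin. On behaviour of finite automata in random medium. \emph{Avtomat. i Telemekh.}, 22(10):1345--1354, 1961.

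\bibitem{zaitsev} A. Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. In \emph{Proceedings of the ICM}, 2002. arXiv:math/0304373.

\bibitem{zhangk} X. Zhang, L. Jiao, and O.-C. Granmo. Convergence analysis of Tsetlin machines under noise-free and noisy training conditions: From 2 bits to $k$ bits. In \emph{ICLR}, 2026.

\bibitem{zhang1} X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin. On the convergence of Tsetlin machines for the IDENTITY- and NOT operators. \emph{IEEE TPAMI}, 44(10):6345--6359, 2022.

\bibitem{zhu} X. Zhu, A. Singla, S. Zilles, and A. N. Rafferty. An overview of machine teaching. arXiv:1801.05927, 2018.

\end{thebibliography}

\end{document}
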